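# Rough noise moves the hard phase of low-rank tensor decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise in a low-rank tensor model is usually summarized by its Fisher information. We show that this number does not determine where efficient recovery begins. We study rank-one tensors of fixed order and aspect ratios, with bounded priors of which at least three have zero mean and at most one is symmetric. When the noise density has a sufficiently sharp cusp, single entries leak information about the factors, and the leak acts as a small prior mean. We find the resulting threshold, including its constant. On one side a polynomial-time algorithm recovers every factor. On the other, no estimator of coordinate degree $N^{\delta}$ beats the trivial error on the zero-mean factors. At order three, Laplace noise has a critical level proportional to $N^{-2/5}$, while under Gaussian noise these estimators fail at level $N^{-d}$ for every $d<1/2$. For noise densities proportional to $e^{-|y|^\nu}$ and $p$ modes, all of zero mean, there is a polynomial gain when $1/2<\nu<3/2-1/p$. For $3/2-1/p\le\nu\le2$, low coordinate degree estimators have no such gain.

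## 1 Introduction

A low-rank tensor can be statistically recoverable from data far too noisy for any known efficient algorithm [2, 3]. Most theory for this hard regime assumes Gaussian noise, so its reach depends on how much the noise distribution matters.

Kadmon and Ganguli [1] derived approximate message passing (AMP) and its mean-field theory for tensors of arbitrary shape, with a separate prior on each mode. They found that an easy regime at constant noise level $\Delta$ requires enough priors with non-zero mean. They also argued that any output channel can be replaced by the Gaussian channel with the same Fisher information. This channel universality goes back to work on matrices [7, 8].

If all $p$ modes have zero mean and the noise is Gaussian, spectral methods succeed near $\Delta=N^{-(p-2)/2}$ [2, 4], and low-degree polynomials fail at polynomially larger $\Delta$ [5, 6]. Two results indicate that this scale is universal too. Kunisky [9] proved universality of low coordinate degree testing for smooth channels. Lou, Bresler and Pananjady [10] gave reductions from Gaussian tensor PCA to a class of infinitely differentiable noise densities. Higher-order terms of a channel are known to matter when its Fisher information vanishes [11].

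Here we show that the scale changes by a power of $N$ under fixed additive noise with finite, positive Fisher information. Laplace noise is an example. A cusp in the density lets one entry reveal a little about one factor, even when the other factors are unknown. We prove that this information enters the mean-field equations of [1] exactly as a squared prior mean does. The corrected equations give a sharp threshold, with an algorithm on one side and a lower bound on the other.

The result has three consequences. First, there is a critical smoothness of the noise, which depends on the number of zero-mean modes. Second, the polynomial width of the hard regime can be made arbitrarily small while the Fisher information stays finite. Third, replacing each entry by its Fisher score, as AMP does, can cost a power of $N$. Our lower bounds concern estimators of low coordinate degree [9, 16]. They are evidence of hardness for general algorithms, not a proof of it.

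We build on several earlier ideas. The lower bound adapts the cumulant method of Schramm and Wein [12] to general channels, in the dual form of Sohn and Wein [13]. The algorithm uses self-avoiding tree sums in the manner of [14, 15], and then amplifies a weak overlap as in [2]. The closest technical precedent is Fu and Sohn's sharp threshold for sparse tensor PCA with Gaussian noise [6], where the prior itself supplies a small mean. Cusps are a classical source of non-standard rates in parametric statistics [17].

## 2 Low-rank decomposition through a rough channel

We first define the model, the algorithm and its mean-field recursion. The main proofs are in the appendices.

### 2.1 The tensor model

Fix an order $p$ and dimensions $N_\alpha=n_\alpha N$, with $\prod_\alpha n_\alpha=1$ and $N\to\infty$. A *vertex* $v=(\alpha,i)$ is an index in mode $\alpha$. The variables $x_v\sim P_\alpha$ are independent. Each prior is fixed, is supported in $[-B,B]$ with $B\ge1$, and has mean $\mu_\alpha$ and variance $\sigma_\alpha^2>0$. A prior is *symmetric* if it is invariant under $x\mapsto-x$. Put
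$$Z=\{\alpha:\mu_\alpha=0\},\qquad z=|Z|,\qquad \mu=\prod_{\alpha\notin Z}\mu_\alpha .$$
We assume $z\ge3$ throughout. Otherwise, contraction with all-ones vectors leaves a spiked matrix with constant signal-to-noise ratio at constant $\Delta$.

An entry $a$ consists of one vertex from each mode. Let
$$X_a=\prod_{v\in a}x_v,\qquad \theta=(\Delta N^{p-1})^{-1/2}.$$
Given $x$, the observations $Y_a$ are independent with densities $f_{\theta X_a}$, relative to a fixed measure on the output space. The family $f_w$ is the channel, and we take it to be continuous in $w$. The choice $f_w(y)=f(y-w)$ gives the additive model of [1], divided by $\sqrt\Delta$. The priors, the channel and $\Delta$ are known.

An estimator has *coordinate degree* at most $D$ if it is a sum of square-integrable functions, each depending on at most $D$ entries. This includes degree-$D$ polynomials applied after any bounded entrywise preprocessing.

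### 2.2 What a single entry reveals

Let $f_-(y)=\inf_{|w|\le B^p\theta}f_w(y)$, assumed positive, and write $\|h\|^2=\int h^2/f_-$. The channel has *smoothness* $s>2$ if
$$f_w=f_0+w\dot f+r_w,\qquad \int\dot f=0,$$
where, as $\theta\to0$,
$$\|\dot f\|^2\to J:=\int \dot f^2/f_0\in(0,\infty),\qquad \sup_{|w|\le B^p\theta}\|r_w\|^2=O(\theta^s).\tag{1}$$
The constant $J$ is the Fisher information.

Consider one entry $Y$, with factors $x_1,\dots,x_p$ and product $X$. For $\alpha\in Z$ define
$$\bar f=\mathbb E f_{\theta X},\qquad \ell_\alpha=\mathbb E[x_\alpha f_{\theta X}],\qquad T_\alpha=\ell_\alpha/\bar f .$$
Thus $T_\alpha(Y)=\mathbb E[x_\alpha\mid Y]$. Since $\mathbb Ex_\alpha=\mathbb E[x_\alpha X]=0$, we have $\ell_\alpha=\mathbb E[x_\alpha r_{\theta X}]$. The linear term, which carries the Fisher information, does not contribute. We say that the channel has *leak constants* $K_\alpha$ if
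$$\theta^{-s}\int\ell_\alpha^2/\bar f\to K_\alpha\qquad\text{and}\qquad\theta^{-s}\|\ell_\alpha\|^2\to K_\alpha .\tag{2}$$
Each vertex lies in $N^{p-1}/n_\alpha$ entries. The natural scale of the leak and the natural control parameter are therefore
$$Q=N^{p-1}\theta^s,\qquad t=Q^{z-2}/\Delta .\tag{3}$$

### 2.3 Message passing on trees

Truncating, centering and rescaling the score $\dot f/f_0$ gives a bounded function $g$ with
$$\int gf_0=0,\qquad \int g^2f_0=\int g\dot f=J',$$
where $J'$ is as close to $J$ as we like.

Regard entries as edges of a hypergraph, and call a vertex of a zero-mean mode a *$Z$-vertex*. A *message tree* rooted at a $Z$-vertex $v$ starts with one edge containing $v$, and $v$ is the parent of that edge. The edge is one of two kinds:

- a *tip*, with nothing further attached;
- an *inner* edge, with a message tree attached at each of its other $z-1$ $Z$-vertices.

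No other vertices coincide. Writing $\alpha(a)$ for the mode of the parent of $a$, define
$$h_\tau=\prod_{a\ \mathrm{inner}}\sigma_{\alpha(a)}^2\,\mu\,\theta\, g(Y_a)\prod_{a\ \mathrm{tip}}T_{\alpha(a)}(Y_a),\qquad h_v=\sum_\tau h_\tau .\tag{4}$$
The sum runs over message trees rooted at $v$ with at most $k$ generations of edges. For fixed $k$ it has polynomially many terms. We count each evaluation of $g$ or $T_\alpha$ as one operation.

The algorithm computes the fields $h_v$ and contracts the tensor $(g(Y_a))$ with them to obtain matrices. It takes their leading singular vectors and contracts once more. Appendix B.3 gives the details.

### 2.4 The mean-field recursion

In units of $Q$, the mean-field equations for these messages are
$$n_\alpha y_\alpha^{(k+1)}=K_\alpha+tJ\mu^2\sigma_\alpha^4\prod_{\gamma\in Z\setminus\alpha}y_\gamma^{(k)},\qquad y^{(0)}=0,\quad\alpha\in Z.\tag{5}$$
This is the small-overlap form of the recursion in [1], with $QK_\alpha/n_\alpha$ in place of a squared prior mean. Let $t_c$ be the supremum of the $t$ for which (5) has a non-negative fixed point.

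Suppose that at most one $K_\alpha$ vanishes. Then $0<t_c<\infty$. Indeed, the iteration is increasing, and for small $t$ it stays below $(K_\alpha+1)/n_\alpha$. For the upper bound, choose two modes $\alpha,\gamma\in Z$ so that all other leak constants are positive. Any fixed point satisfies $y_\alpha\ge Cty_\gamma$ and $y_\gamma\ge Cty_\alpha$ for a constant $C>0$, which bounds $t$.

For $t>t_c$ the iteration is unbounded. Every coordinate then diverges, because all coordinates are positive from the second step on.

## 3 Phase transitions with zero-mean priors

Define
$$s_*=\frac{4p-2}{2p-z},\qquad d=\frac{(z-2)(p-1)(s-2)}{2+s(z-2)} .\tag{6}$$
The Gaussian scale with $z$ zero-mean modes is $\Delta=N^{-(z-2)/2}$. One has $0<d<(z-2)/2$ precisely when $2<s<s_*$.

**Theorem 1 (sharp threshold).** *Assume (1) and (2) with $2<s<s_*$, and suppose that at most one $K_\alpha$ vanishes. Let*
$$\Delta_{alg}=t_c^{-2/(2+s(z-2))}\,N^{-d}.$$

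*(a) If $\Delta=c\,\Delta_{alg}$ with fixed $0<c<1$, a polynomial-time algorithm achieves $N^{-1}\mathbb E|\hat{\mathbf x}_\alpha-\mathbf x_\alpha|^2\to0$ in every mode.*

*(b) If $\Delta\ge c\,\Delta_{alg}$ with fixed $c>1$, there is $\delta>0$ such that, for every $v$ in a mode $\alpha\in Z$,*
$$\inf_F\ \mathbb E(F-x_v)^2=\sigma_\alpha^2-o(1),$$
*where $F$ ranges over estimators of coordinate degree at most $N^\delta$.*

The obstruction in (b) is computational. At any fixed $c>1$, exhaustive search still recovers the factors (Appendix B.3).

The next theorem shows that the gain needs both rough noise and some asymmetry in the priors.

**Theorem 2 (no polynomial gain).** *Assume (1), and let $\Delta\ge N^{-d'}$ for a fixed $d'<(z-2)/2$. There is $\delta>0$ such that the following hold.*

*(a) If $s\ge s_*$, the conclusion of Theorem 1(b) holds.*

*(b) If all zero-mean priors are symmetric, then for any $s>2$ and any distinct $v,v'$ in a mode $\alpha\in Z$, estimators of coordinate degree at most $N^\delta$ satisfy $\mathbb E(F-x_vx_{v'})^2\ge\sigma_\alpha^4-O(1/N)$.*

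Part (b) uses a product because the overall sign of a factor is then not identifiable.

### 3.1 Solution with generalized normal noise

Let $\nu_*=(s_*-1)/2$. When all modes have zero mean, $\nu_*=3/2-1/p$.

**Corollary 3.** *Let the noise be additive with density $f(y)=c_\nu e^{-|y|^\nu}$, and let at most one prior be symmetric. If $1/2<\nu<\nu_*$, Theorem 1 applies with*
$$s=2\nu+1,\qquad K_\alpha=c_\nu\int_{\mathbb R}\big(\mathbb E[x_\alpha|u-X|^\nu]\big)^2du .\tag{7}$$
*If $\nu_*\le\nu\le2$, Theorem 2(a) applies.*

The Fisher information is finite for every $\nu>1/2$, yet $d\to0$ as $\nu\downarrow1/2$. Finite Fisher information alone therefore guarantees no fixed polynomial gap between statistical and efficient recovery.

For an explicit example, take a cubic order-three tensor with Laplace noise, so that $\nu=1$ and $J=1$. Let each $x_v$ equal $-1$ with probability $2/3$ and $2$ with probability $1/3$. Then
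$$\mathbb E[x_\alpha|u-X|]=\tfrac1{27}\big(6|u+4|-8|u+1|+2|u-8|\big).$$
This is a tent of height $4/3$ on $[-4,8]$, so $K_\alpha=32/9$. The fixed-point equation is $y=32/9+4ty^2$. Hence $t_c=9/512$ and
$$\Delta_{alg}=\Big(\frac{512}{9N}\Big)^{2/5}.$$
In the usual tensor PCA normalization, with unit-norm factors, the required signal strength is of order $N^{7/10}$ instead of $N^{3/4}$.

### 3.2 Non-cubic tensors

The shape changes the constant in $\Delta_{alg}$ but not the exponent. Suppose that $z=p$ and all priors are equal, and set $w_\alpha=n_\alpha y_\alpha$. A fixed point satisfies
$$w_\alpha=K+tJ\sigma^4n_\alpha\prod_{\gamma\ne\alpha}w_\gamma .$$
The geometric mean is superadditive, so the geometric mean $w$ of the $w_\alpha$ obeys $w\ge K+tJ\sigma^4w^{p-1}$. It follows that
$$t_c\le\frac{(p-2)^{p-2}}{(p-1)^{p-1}J\sigma^4K^{p-2}},$$
with equality for the cube. The cube thus minimizes $\Delta_{alg}$. This agrees with the numerical observation made in [1] for priors with non-zero means.

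## 4 Comparison with methods based on the Fisher score

The Bayes-optimal AMP of [1] reads an entry only through its score. For Laplace noise the score is $\operatorname{sgn}Y_a$, which is the output of the binary channel
$$f_w(\pm1)=\tfrac12\big[1\pm\operatorname{sgn}(w)(1-e^{-|w|})\big].$$
This channel has the same Fisher information $J=1$, but its smoothness is $s=4>s_*$.

Consider the example of Section 3.1 at $\Delta=\Delta_{alg}/2$. By Theorem 2(a), every estimator of coordinate degree $N^\delta$ that sees only the scores has trivial error. By Theorem 1(a), the original data allow efficient recovery.

The score discards how close an entry is to the cusp. A fraction of order $\theta$ of the entries lie within $O(\theta)$ of it. On those entries the log-likelihood is non-linear in $X_a$ at order $\theta$, which produces a leak of order $\theta^3$.

## 5 Summary

For rank-one tensors satisfying the hypotheses of Theorem 1, the channel enters the threshold through its Fisher information, its smoothness and its leak constants. With the leak in place of the missing prior means, mean-field theory gives the exact boundary between our algorithm's success and the failure of low coordinate degree estimators. The algorithm reads entries at resolution $\theta$, so it needs precisely recorded data. We have not treated higher rank or the critical window $c\to1$. For rough noise, we have also left open the case where at least two zero-mean priors, but not all, are symmetric.

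# Appendix

Both main proofs use the following terms. Given a connected hypergraph with a root vertex $o$, fix a spanning tree of its vertex–edge incidence graph, rooted at $o$. Each edge then has a parent vertex and $p-1$ other *slots*. A slot is *forward* if that incidence belongs to the spanning tree, and *backward* otherwise. A vertex that fills a backward slot is a *receiver*. There are at most as many receivers as backward slots. Constants $C$ do not depend on $N$.

## A. The lower bound

For $\alpha\in Z$ set
$$q_\alpha=N^{p-1}\|\ell_\alpha\|^2/n_\alpha,\qquad \lambda_\alpha=J\mu^2\sigma_\alpha^4/(n_\alpha\Delta).$$

**Proposition 4.** *Assume (1), and fix $\varepsilon,\eta>0$. Suppose that $N^{-1/2+\varepsilon}\le\rho\le N^{-\varepsilon}$, that $Q=O(\rho)$, and that numbers $m_\alpha\asymp\rho$ satisfy*
$$m_\alpha\ge(1+\eta)\Big(q_\alpha+\lambda_\alpha\prod_{\gamma\in Z\setminus\alpha}m_\gamma\Big),\qquad\alpha\in Z.\tag{8}$$
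*Then, for large $N$, every vertex $o$ of a mode $\alpha\in Z$ and every $F$ of coordinate degree at most $D=\lfloor N^{\varepsilon/20}\rfloor$ satisfy*
$$(\mathbb E[Fx_o])^2\le e\,m_\alpha\,\mathbb EF^2 .$$

In particular, $\mathbb E(F-x_o)^2\ge\sigma_\alpha^2-e\,m_\alpha$. Sections A.1–A.3 prove the proposition.

### A.1 A cumulant certificate

Write $f_a=f_{\theta X_a}(y_a)$. For a set $S$ of entries, let $\kappa_S(y_S)$ be the joint cumulant, under the prior, of $x_o$ and $(f_a)_{a\in S}$. The moment–cumulant formula gives
$$\mathbb E\Big[x_o\prod_{a\in S'}f_a\Big]=\sum_{S\subseteq S'}\kappa_S\ \mathbb E\prod_{a\in S'\setminus S}f_a .\tag{9}$$
Also $\int\kappa_S\,dy_a=0$ for $a\in S$, because integration replaces one argument of the cumulant by the constant $1$.

Define
$$U_S=\kappa_S(Y_S)\Big/\prod_{a\in S}f_{\theta X_a}(Y_a).$$
For each $a\in S$, this has mean zero given $x$ and all entries other than $Y_a$. So the $U_S$ are orthogonal. Moreover $\mathbb EU_S^2\le\|\kappa_S\|^2$, where the norm has weight $\prod_{a\in S}1/f_-(y_a)$.

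If $F$ depends only on $Y_{S'}$, then $\mathbb E[FU_S]=0$ unless $S\subseteq S'$. By (9), the remaining terms sum to $\mathbb E[Fx_o]$. Linearity and Cauchy–Schwarz now give, for every $F$ of coordinate degree at most $D$,
$$(\mathbb E[Fx_o])^2\le\mathbb EF^2\sum_{|S|\le D}\|\kappa_S\|^2 .\tag{10}$$
This argument works for any prior on the given support and any bounded target.

### A.2 The weight of a diagram

The cumulant vanishes unless $S$ is non-empty, connected and contains $o$. Treat the argument $x_o$ as a *mark*, which serves as the parent of $o$ and adds one to its degree. Call a vertex of degree one *free*, and an edge with $p-1$ free vertices a *tip*.

Substitute $f_a=f_0+\theta X_a\dot f+r_{\theta X_a}$ into the cumulant. The constant $f_0$ drops out. On a tip the linear term also drops out, since a tip has a free $Z$-vertex. Color every other edge *linear* or *rough*, according to whether it carries $\theta X_a\dot f$ or $r_{\theta X_a}$. Then $\kappa_S=\sum_\chi\kappa_{S,\chi}$, summed over colorings. If $|\chi|$ is the number of rough edges, Cauchy–Schwarz and $(1+1/D)^D\le e$ give
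$$\|\kappa_S\|^2\le e\sum_\chi D^{|\chi|}\|\kappa_{S,\chi}\|^2 .\tag{11}$$

Call a vertex *regular* if all of the following hold:

- it is a $Z$-vertex of degree two and is not a receiver;
- its parent is a linear edge or the mark;
- its child is a linear edge or a tip.

Vertices that are neither free nor regular are *irregular*. Let $I$ be their total degree. Each rough edge has an irregular parent, so $|\chi|\le I$.

Let $W(S,\chi)$ be the product of the following factors, where $\gamma$ is the mode of the vertex concerned.

| Object | Factor |
|---|---|
| linear edge | $\theta^2\Vert\dot f\Vert^2$ |
| free vertex of a linear edge | $\mu_\gamma^2$ |
| regular vertex with a linear child | $\sigma_\gamma^4$ |
| tip with a regular parent | $\Vert\ell_\gamma\Vert^2$ |
| any other tip, or a rough edge | $C\theta^s$ |

We claim that
$$\|\kappa_{S,\chi}\|^2\le\big((D+1)B\big)^{2I}\,W(S,\chi).\tag{12}$$

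Expand the cumulant over partitions $\pi$ of the mark and the edges. Each term is a product of block expectations, with coefficient $\pm(|\pi|-1)!$. A partition that separates the parent and child of a regular vertex $v$ contributes zero, because the parent's block contains $x_v$ only as one linear factor.

We may therefore merge parent and child at every regular vertex, leaving $j\le D+1$ classes. If $j>1$, connectedness forces each class to meet an irregular vertex, so $j\le I$. The sum of $(|\pi|-1)!$ over partitions of the classes counts cyclically ordered partitions. It is at most $j^{j-1}\le(D+1)^I$.

For a surviving partition, give each block its own copy of the irregular variables and condition on these copies. Integrating the free and regular variables leaves a product of functions of the separate $y_a$. A regular vertex with a linear child yields $\sigma_\gamma^2$. A regular vertex with a tip yields $\ell_\gamma$. Every other remainder is bounded using (1), and irregular variables occur as linear factors at most $I$ times. The product has norm at most $B^IW^{1/2}$, and Minkowski's inequality proves (12).

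With $L=pB^2(D+1)^3$, equations (11) and (12) give
$$\sum_{|S|\le D}\|\kappa_S\|^2\le e\sum_{S,\chi}L^IW(S,\chi).\tag{13}$$
Our choice of $D$ ensures that $L\to\infty$ and $L^5=o(N^\varepsilon)$.

### A.3 Summing the diagrams

Multiply each term of (13) by $N^{1/2}$ per backward slot and by $N^{-1/2}$ per receiver. This does not decrease it.

The pair $(S,\chi)$ is determined by its spanning tree, the edge types, the labels in the forward slots, and one pointer per backward slot. A pointer has at most $pD\le L$ values. We also record which vertices are receivers. We sum over all such decorated trees, dropping the requirements that labels be distinct and that pointers agree with receivers.

Charge the factor $L$ of a backward incidence to its slot. A backward slot then has total weight at most $L^2N^{1/2}$. An irregular vertex with $j$ children carries $L^{1+j}$, times $N^{-1/2}$ if it is a receiver.

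A *branch* is an edge together with everything below it. Consider branches of at most $k$ generations hanging from a fixed vertex of mode $\alpha$. We prove by induction on $k$ that, for large $N$ and a constant $C_1$:

1. Their total weight $R$ is at most $C_1\rho$, counting a lone tip as $C\theta^s$.
2. Those that start with a rough edge weigh at most $L^3\rho^2$.
3. If $\alpha\in Z$, those that start with a linear edge weigh at most $(1+\eta/2)\sigma_\alpha^{-4}\lambda_\alpha\prod_{\gamma\in Z\setminus\alpha}m_\gamma$.

For $k=0$ there is nothing to prove. Assume the bounds for $k$. All estimates below are uniform in $k$, and $LR=o(1)$.

*Any slot.* Summing geometric series over the number of children, the ways to fill a slot other than by a free vertex weigh
$$O\big(NL^2R+L^2N^{1/2}\big)=O(NL^2\rho)=o(N).\tag{14}$$
Hence a slot of mode $\gamma\notin Z$ in a linear edge weighs at most $N_\gamma(\mu_\gamma^2+o(1))$.

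*A slot of mode $\gamma\in Z$ in a linear edge.* A free vertex contributes zero. By (8) and the third bound, regular vertices contribute at most
$$N_\gamma\Big(q_\gamma+(1+\eta/2)\lambda_\gamma\prod_{\gamma'\in Z\setminus\gamma}m_{\gamma'}\Big)\le\frac{1+\eta/2}{1+\eta}\,N_\gamma m_\gamma .$$
The remaining choices are a vertex with one rough child, a vertex with several children, a receiver, or a backward slot. Together they weigh
$$O\big(NL^5\rho^2+L^2N^{1/2}\big)=o(N\rho).$$
The slot therefore weighs at most $N_\gamma m_\gamma$.

*Branches of $k+1$ generations.* Multiplying the slot weights by $\theta^2\|\dot f\|^2$ gives the third bound. By (8), linear branches weigh $O(\rho)$ if $\alpha\in Z$ and $O(\rho^2)$ otherwise. Tips weigh $O(Q)=O(\rho)$. A rough edge is not a tip, so at least one of its slots is not filled by a free vertex. By (14), rough branches weigh $O(QL^2\rho)\le L^3\rho^2$. The constants in the two $O(\rho)$ terms do not depend on $C_1$, so a large enough $C_1$ closes the induction.

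The root is counted like a forward $Z$-slot of a linear edge, with its label fixed. Its total weight is at most $m_\alpha$. With (10) and (13), this proves Proposition 4. ∎

### A.4 Proofs of Theorem 1(b) and Theorem 2

**Theorem 1(b).** At $\Delta=c\Delta_{alg}$, equation (3) gives
$$t=t_c\,c^{-(2+s(z-2))/2},\qquad Q\asymp N^{-d/(z-2)},\qquad 0<\frac d{z-2}<\frac12 .\tag{15}$$
For $c>1$, choose a fixed point $y$ of (5) at some $t'>t$. All its coordinates are positive. Choose $\zeta>1$ with $\zeta^{z-2}<t'/t$. By (2), the values $\rho=Q$ and $m_\alpha=\zeta Qy_\alpha$ satisfy (8) for some fixed $\eta>0$. The same values work for larger $\Delta$, since $Q$ and $\lambda_\alpha$ decrease and $n_\alpha q_\alpha=Q(K_\alpha+o(1))$. ∎

**Theorem 2(a).** Here $\theta^2\le N^{-(2p-z)/2}$, so $s\ge s_*$ gives $Q\le N^{-1/2}$. Take $m_\alpha=\rho=N^{-1/2+\varepsilon}$ with $\varepsilon$ small. The right side of (8) is $O(N^{-1/2}+N^{d'}\rho^{z-1})=o(\rho)$. ∎

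**Theorem 2(b).** Condition on the absolute values of all variables at $Z$-vertices, and on all variables at other vertices. The remaining signs are independent and uniform. Each $f_a$ is an affine function of the product of its $z$ signs, with slope of norm $O(\theta)$. Apply (10) conditionally, with target $x_vx_{v'}$.

By sign symmetry, $\kappa_S=0$ unless each $Z$-vertex is covered an even number of times, counting the target. A contributing set of $k$ edges thus has at most $(zk-2)/2+(p-z)k$ vertices besides $v$ and $v'$. There are at most $(Ck)^{pk}N^{(p-z/2)k-1}$ such sets, and each has $\|\kappa_S\|\le(Ck\theta)^k$. The sum in (10) is at most
$$N^{-1}\sum_{k=1}^D\Big(CD^{p+2}N^{d'-(z-2)/2}\Big)^k=O(1/N)$$
for $D\le N^\delta$ and small $\delta$. Averaging over the conditioning gives $(\mathbb E[Fx_vx_{v'}])^2=O(1/N)\,\mathbb EF^2$. ∎

## B. Analysis of the algorithm

Let $\Delta=c\Delta_{alg}$ with $c<1$. By (15), $t>t_c$ is constant, $Q\to0$ and $NQ^2\to\infty$. Choose $g$ with $tJ'/J>t_c$. In this appendix $y^{(k)}$ denotes the iteration (5) with $J'$ in place of $J$. All its coordinates diverge.

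### B.1 Moments and power counting

Since $\int|r_w|\le\|r_w\|$ and $g$ is bounded,
$$\mathbb E[g(Y_a)\mid x]=\theta J'X_a+O(\theta^{s/2}),\qquad \mathbb E[g(Y_a)^2\mid x]=J'+O(\theta).\tag{16}$$

**Lemma 5.** *Let $\Phi$ be a product of one to four factors, each equal to $\theta g(Y_a)$ or to some $T_\alpha(Y_a)$, at a single entry $a$. Uniformly in $x$, the expectation $\mathbb E[\Phi\mid x]$ is $O(\theta^2)$, and it is $o(\theta^2)$ if some factor is a $T_\alpha$. If all factors are of type $T$, its average over any one $Z$-vertex of $a$ is $O(\theta^s)$.*

*Proof.* Write $T=T_\alpha$. We have $|T|\le B$, $\int T\bar f=0$, and $\int T^2f_-\le\int T^2\bar f=O(\theta^s)$. Cauchy–Schwarz gives $\int|Tr_w|=O(\theta^s)$ and $\int|T\dot f|=O(\theta^{s/2})$. Since $\bar f=f_0+\mathbb Er_{\theta X}$,
$$\mathbb E[T\mid x]=\theta X_a\int T\dot f+O(\theta^s).$$
The first term is $O(\theta^{1+s/2})$ and averages to zero over a $Z$-vertex. Next,
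$$f_w\le f_w+f_{-w}=2\bar f-2\mathbb Er_{\theta X}+r_w+r_{-w},$$
so $\mathbb E[T^2\mid x]=O(\theta^s)$. The remaining cases follow from (16), boundedness and Cauchy–Schwarz. ∎

Now take a connected hypergraph of bounded size. Mark its root, which is a $Z$-vertex, and mark $j\in\{0,1\}$ further vertices. An edge is *exposed* if it contains an unmarked $Z$-vertex that lies in no other edge. Let there be $e_1$ exposed edges, $e_2$ other edges, $V$ vertices and $b$ backward slots.

**Lemma 6.** *We have*
$$N^{V-1}\theta^{se_1+2e_2}=O\big(Q^{1-j}(NQ^2)^{-b}\big).$$
*If $j=0$, the left side is $o(Q)$ unless the hypergraph is a message tree whose tips are its exposed edges.*

*Proof.* We have $V-1=(p-1)(e_1+e_2)-b$ and $\Delta\asymp Q^{z-2}$. The left side is therefore of order $N^{-b}Q^{e_1-(z-2)e_2}$.

Each unexposed edge has at least $z-1$ slots in zero-mean modes. Such a slot is backward, or it leads to a receiver, to the extra marked vertex, or to a vertex with a child edge. At least one edge is a child of the root. Hence
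$$(z-1)e_2\le 2b+j+(e_1+e_2-1),$$
which gives the bound.

For $j=0$, order $Q$ requires $b=0$ and equality. The root then has one child. Every other edge is the only child at a $Z$-slot of an unexposed edge, and every such slot has a child. This describes a message tree. ∎

### B.2 The overlap of the fields

Fix $k$. We show that the vector $\mathbf h_\alpha$ of fields in mode $\alpha\in Z$ satisfies, in probability,
$$\frac{\langle\mathbf h_\alpha,\mathbf x_\alpha\rangle}{N_\alpha Q}\to y_\alpha^{(k)},\qquad\frac{|\mathbf h_\alpha|^2}{N_\alpha Q}\to y_\alpha^{(k)} .\tag{17}$$

*Single trees.* Let $\tau$ have $e_1$ tips and $e_2$ inner edges. Both $\mathbb E[x_vh_\tau]$ and $\mathbb Eh_\tau^2$ equal
$$\theta^{se_1+2e_2}\Big(\prod_{a\ \mathrm{inner}}J'\mu^2\sigma_{\alpha(a)}^4\prod_{a\ \mathrm{tip}}K_{\alpha(a)}+o(1)\Big).$$
To see this, first integrate the non-parent vertices of each tip, which leaves a factor $O(\theta^s)$ by Lemma 5. Then apply (16) to the inner edges and use
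$$\mathbb E[x_\alpha T_\alpha]=\mathbb ET_\alpha^2=(K_\alpha+o(1))\theta^s .$$
An edge with parent mode $\alpha$ has $(1+o(1))N^{p-1}/n_\alpha$ labelings. Summing over $\tau$ reproduces the recursion and gives $Q(y^{(k)}_\alpha+o(1))$.

*Unions of trees.* Consider a connected union of at most four trees, with their roots marked. An exposed edge is a tip in every tree containing it, because each $Z$-vertex of an inner edge is a root or lies in a second edge. Condition on $x$, and then integrate one unmarked degree-one $Z$-vertex in each exposed edge. By Lemma 5, the expected product of the $h_\tau$ and any root variables is $O(\theta^{se_1+2e_2})$. Each union arises from a bounded number of tuples of trees.

For $\mathbb Eh_v^2$, apply Lemma 6 with $j=0$. Up to $o(Q)$, only pairs $\tau,\tau'$ whose union is a message tree contribute. If a tip of either tree is an inner edge of the union, Lemma 5 supplies another factor $o(1)$. Otherwise, descending from the root shows that both trees equal their union. Thus $\mathbb Eh_v^2=Q(y_\alpha^{(k)}+o(1))$.

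*Variances.* Expand the variances of $\sum_vx_vh_v$ and $\sum_vh_v^2$ into covariances. Terms supported on disjoint vertex sets are independent. For intersecting terms, the bound $O(\theta^{se_1+2e_2})$ for the union holds for the joint expectation. It also holds for the product of expectations, since an edge exposed in the union is exposed in each part containing it. Lemma 6 with $j\le1$, summed over the first root, bounds both variances by $O(N)=o(N^2Q^2)$. This proves (17).

### B.3 From weak overlap to recovery

Write
$$A=(g(Y_a))_a=\theta J'\,\mathbf x_1\otimes\cdots\otimes\mathbf x_p+\Xi .$$
With probability tending to one,
$$\sup_{|u_1|=\dots=|u_p|=1}|\langle\Xi,u_1\otimes\cdots\otimes u_p\rangle|\le C_0\sqrt N,\tag{18}$$
where $C_0$ does not depend on $k$. Indeed, (16) shows that $\mathbb E[\Xi\mid x]$ has Frobenius norm $O(\sqrt{NQ})$. Given $x$, the rest of $\Xi$ has independent, bounded, centered entries. Hoeffding's inequality and a union bound over nets of size $e^{O(N)}$ control it, as in [18]. The bound is uniform, so the vectors $u_\alpha$ may depend on the data.

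Take $u_\gamma=\mathbf h_\gamma/|\mathbf h_\gamma|$ for $\gamma\in Z$, and the normalized all-ones vector otherwise. For each $\alpha\in Z$, choose another mode $\alpha'\in Z$ and contract $A$ with $u_\gamma$ in the remaining modes. By (17), the signal is a rank-one matrix whose singular value $\Lambda$ satisfies, in probability,
$$\frac{\Lambda^2}N\to tJ'^2\mu^2\sigma_\alpha^2\sigma_{\alpha'}^2\prod_{\gamma\in Z\setminus\{\alpha,\alpha'\}}y_\gamma^{(k)} .$$
Fix $k$ so large that $\Lambda\ge4C_0\sqrt N$ with probability tending to one. By (18), the leading singular vector in mode $\alpha$ has absolute correlation at least $1-2C_0\sqrt N/\Lambda\ge1/2$ with $\mathbf x_\alpha$.

Replace the $u_\alpha$, $\alpha\in Z$, by these singular vectors. Now contract $A$ in all modes but one. The signal has norm of order $\sqrt{N/\Delta}$, which dominates (18) because $\Delta\to0$. This gives the direction of every factor, up to sign and an $o(1)$ error. Rescale each estimate to norm $\sqrt{N_\alpha(\mu_\alpha^2+\sigma_\alpha^2)}$.

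It remains to fix the signs. A bounded prior that is not symmetric has a non-zero odd moment. Comparing it with the empirical moment of the estimate, clipped to $[-B,B]$, determines the sign. At most one prior is symmetric, since two symmetric priors would both have $\ell_\alpha=0$. If there is one, choose its sign so that $\langle A,\hat{\mathbf x}_1\otimes\cdots\otimes\hat{\mathbf x}_p\rangle>0$. The clipped estimates are bounded, so the normalized error also vanishes in expectation. This proves Theorem 1(a). ∎

The bound (18) holds equally for fixed $c>1$. The signal in $A$ has norm of order $\sqrt{N/\Delta}\gg\sqrt N$, so the best rank-one approximation of $A$ recovers the factors there too.

## C. The channel conditions for generalized normal noise

Let $f(y)=c_\nu e^{-|y|^\nu}$ with $1/2<\nu\le2$, so that $\dot f=-f'$. For $\theta\le1$ and $|w|\le B^p\theta$,
$$f(y-w)^2/f_-(y)\le Ce^{-|y|^\nu/2}.$$
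Since $|y|^{2\nu-2}$ is integrable at zero, dominated convergence gives $\|\dot f\|^2\to J<\infty$.

Near the cusp, bound $f_w-f_0$ and $w\dot f$ separately. Away from it, use Taylor's theorem and $|f''(y)|\le C(|y|^{\nu-2}+|y|^{2\nu-2})f(y)$. This gives
$$\frac{r_w(y)^2}{f_-(y)}\le C\begin{cases}\theta^{2\nu}+\theta^2|y|^{2\nu-2},&|y|\le2B^p\theta,\\[2pt] \theta^4|y|^{2\nu-4}e^{-|y|^\nu/4},&|y|>2B^p\theta.\end{cases}\tag{19}$$
The integral is $O(\theta^{2\nu+1})$ for $\nu<3/2$, and $O(\theta^4\log(1/\theta))$ otherwise. Because $s_*<4$, condition (1) holds with $s=s_*$ whenever $\nu\ge\nu_*$.

Now let $\nu<3/2$ and substitute $y=\theta u$. Pointwise in $u$, both $\bar f(\theta u)$ and $f_-(\theta u)$ tend to $c_\nu$, and
$$\theta^{-\nu}\ell_\alpha(\theta u)\to-c_\nu\psi_\alpha(u),\qquad \psi_\alpha(u)=\mathbb E[x_\alpha|u-X|^\nu].$$
After division by $\theta^{2\nu}$, the bound (19) supplies an integrable envelope in $u$. Dominated convergence proves (2) with the constants (7).

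Finally, suppose that $K_\alpha=0$, so that the continuous function $\psi_\alpha$ vanishes identically. If $\nu\ne1$, expand $\psi_\alpha$ binomially for $u>B^p$. No binomial coefficient is zero, so $\mathbb E[x_\alpha X^j]=0$ for every $j$. If $\nu=1$, the distributional derivative $\psi_\alpha''$ is twice the signed measure $\mathbb E[x_\alpha;X\in\cdot\,]$, and the same conclusion follows.

Taking $j$ even shows that all odd moments of $P_\alpha$ vanish. Since $P_\alpha$ is bounded, it is symmetric. So if at most one prior is symmetric, at most one $K_\alpha$ vanishes. This proves Corollary 3. ∎
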